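\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp List-Size Bound for Byzantine Federated Learning\\ on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that returns a list of models can learn even when only a $\gamma$ fraction of its clients are honest. For homogeneous data, $\lfloor 1/\gamma\rfloor$ models suffice. This paper determines how long the list must be for heterogeneous data, under the standard $(G,B)$-gradient dissimilarity condition. For strongly convex losses, $\lfloor\gamma^{-(1+B^2)}\rfloor$ models suffice, so a list of size $q$ tolerates every Byzantine fraction below $1-(q+1)^{-1/(1+B^2)}$. The bound is exactly optimal whenever $1/\gamma$ and $B^2$ are integers. For smooth non-convex losses, the optimal list size for reaching gradient norm $\eps$ is $\gamma^{-(1+B^2+G^2/\eps^2)+o(1)}$ as $\gamma\to0$. One algorithm attains both bounds: a clipped and weighted form of federated averaging in which the client weights follow a random walk. It needs no trusted data, no validation step and no outlier test. The lower bounds hold for convex losses and exact gradients.
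\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model from updates sent by clients that keep their own data. Some clients may be Byzantine and send arbitrary messages. If half of them are, the server cannot tell the honest population from a fabricated one, and no single output model can be trusted.

\citet{liu24} proposed list-decodable FL to get past this barrier. Their algorithm, LiD-FL, keeps $q\ge\lfloor1/\gamma\rfloor$ models, where $\gamma$ is the honest fraction, and the clients vote on which models survive. They prove that one model converges, up to an error floor, when the losses are strongly convex, the data are i.i.d., and each honest client can estimate the global loss. They leave open the cases of heterogeneous data and of non-convex losses, as well as the design of aggregation rules.

Heterogeneity changes the problem even for a single model. The usual assumption is that the honest gradients at $w$ have variance at most $G^2+B^2\|\nabla f(w)\|^2$, where $f$ is the average honest loss. The parameter $G$ creates an error floor. The parameter $B$, which is needed already for least squares, lowers the \emph{breakdown point}: at a Byzantine fraction of $1/(2+B^2)$, no algorithm that returns one model has bounded error \citep{allouah23b}. This raises the question of what a list can achieve when $B>0$. An honest client's loss may be flat in most directions, so that the client can neither find a good model nor recognize one, and plurality voting among clients loses its justification. Decoding each gradient separately does not help either, since the number of candidates then multiplies in every round.

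We show that a list overcomes any amount of heterogeneity, and that the price is an exponent:
\[
q=\gamma^{-\kappa},\qquad \kappa=1+B^2+G^2/\eps^2 .
\]
Here $\kappa$ is the largest possible ratio between the second moment of the honest gradients and their squared mean, over models whose gradient norm is at least $\eps$.

\paragraph{Main contributions.}
We prove the following results.

1) For strongly convex $f$, a list of size $q\ge\lfloor\gamma^{-(1+B^2)}\rfloor$ suffices, with any desired confidence (Theorem~\ref{thm:sc}). Convergence is linear, down to an error proportional to $G$. In particular, there is no error floor when $G=0$, however small $\gamma$ is and however large $B$ is.

2) For smooth non-convex $f$, a list of size $O(\gamma^{-\kappa}\ln^2(2\gamma^{-\kappa}))$ contains a model with gradient norm at most $\eps$, with probability $0.99$ (Theorem~\ref{thm:nc}). When $G=0$ the logarithm disappears, and a single output model succeeds with probability arbitrarily close to $\gamma^{1+B^2}$.

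3) We prove matching lower bounds (Theorems~\ref{thm:lbB} and~\ref{thm:lbG}). The list size $\gamma^{-(1+B^2)}$ and the success probability $\gamma^{1+B^2}$ are exactly optimal for an infinite family of parameters, which includes all integer values of $1/\gamma$ and $B^2$. The exponent $\kappa$ is optimal for all $G$, $B$ and $\eps$.

\paragraph{Related work.}
The $(G,B)$ condition is standard in FL \citep{karimireddy20}. Its case $G=0$ is the strong growth condition used for over-parameterized models \citep{vaswani19}. For one output model, \citet{karimireddy22} proved a lower bound on the error floor, and showed that the error vanishes if $G=0$ and the Byzantine fraction is $O(1/B^2)$. \citet{allouah23a,allouah23b} obtained tight error bounds and the breakdown point above. Recent work refines the rates in this model \citep{gaucher26,ruan26}. These results all require an honest majority. Methods such as those of \citet{cao21} and \citet{liu23} tolerate a Byzantine majority by using clean data on the server.

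List-decodable learning goes back to \citet{balcan08} and \citet{charikar17}. The latter treat convex losses under a spectral bound on the gradient deviations that is uniform over the domain. This is weaker than our assumption when $B=0$, but their error grows with the uniform bound and does not vanish under strong growth. Later work covers mean estimation \citep{diakonikolas21}, linear regression from batches \citep{das23}, and the trade-off between list size and accuracy for Gaussian means \citep{chen25}. \citet{diakonikolas23} show that list-decodable non-convex optimization is equivalent to mean estimation when the corruption does not depend on the query point. Theorem~\ref{thm:lbG} implies that with Byzantine clients the two problems need polynomially different list sizes.

Our weight update is a bounded, discrete form of stochastic localization \citep{eldan13,chen22}. Our counting bound extends a consequence of the inequalities of \citet{loomis49} and Shearer \citep{chung86}, and \citet{lehec13} used stochastic processes to prove inequalities of that family. The final selection step uses the observation behind LiD-FL that at most $q$ candidates can each hold more than a $1/(q+1)$ share of the votes. What is new is a potential that couples the random weights to gradient descent with no loss in the exponent.

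\paragraph{Outline.}
Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:anal} proves the upper bounds and Section~\ref{sec:lb} the lower bounds. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup}
There are $m$ clients. A fixed, unknown set $\calH\subseteq[m]$ of at least $\gamma m$ clients is honest, where $\gamma\in(0,1)$. We write $\avg_j$ for the uniform average over $j\in\calH$. Honest client $j$ has a differentiable local loss $f^{(j)}:\bbR^d\to\bbR$, and the global loss is $f=\avg_j f^{(j)}$.

Throughout, $f$ is $\beta$-smooth, meaning that $\nabla f$ is $\beta$-Lipschitz. The initial model satisfies $f(w_0)-f^*\le\Delta$, where $f^*=\inf f$. Smoothness gives
\begin{equation}\label{eq:smooth}
\|\nabla f(w)\|^2\le2\beta\,(f(w)-f^*).
\end{equation}
When $f$ is $\alpha$-strongly convex with minimizer $w^*$, we also have
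\begin{equation}\label{eq:sc}
\|\nabla f(w)\|^2\ge2\alpha\,(f(w)-f^*)\ge\alpha^2\|w-w^*\|^2 .
\end{equation}

\subsection{Byzantine-Robust Federated Learning on Heterogeneous Data}
In each round the server broadcasts several models, and every client reports one vector per model. Honest clients report stochastic gradients. Byzantine clients may collude. They see the whole history and all honest reports of the current round, but not the server's future random choices. A missing report is replaced by zero.

\begin{assumption}[$(G,B)$-dissimilarity]\label{as:gb}
Given the past, the honest reports for different broadcast models are independent. The honest reports $g_j$ for a model $w$ satisfy $\E[g_j]=\nabla f^{(j)}(w)$ and
\[
\E\big[\avg_j\|g_j-\nabla f(w)\|^2\big]\le G^2+B^2\|\nabla f(w)\|^2 .
\]
\end{assumption}

An equivalent form is $\E[\avg_j\|g_j\|^2]\le G^2+(1+B^2)\|\nabla f(w)\|^2$. For exact gradients this is the assumption of \citet{allouah23b}. Gradient noise of variance $\sigma^2$ adds $\sigma^2$ to $G^2$, and mini-batches reduce that term. The server knows $\gamma,G,B,\beta,\Delta$, and also $\alpha$ in the strongly convex case. It must output at most $q$ models, one of which should be accurate for $f$.

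\section{Federated Averaging with Random Weights}\label{sec:alg}

The server runs $n$ \emph{threads} in parallel. A thread holds a model $w_t$ and a probability vector $p_t$ on the clients, which is initially uniform. The algorithm takes an exponent $\kappa\ge1$, a tolerance $s\in(0,1/10]$, and a schedule $\nu_1,\dots,\nu_T>0$. It sets
\begin{gather*}
L=\ln(\gamma^{-\kappa}/s),\qquad \eta=\frac{s}{5L},\qquad r=(1+5\eta)\kappa,\qquad h=(1-\eta)r-1-\eta,\\
u=\frac{\eta}{4r},\qquad c=\frac{ru^4}{8L},\qquad \ell=\frac{2hc}{\beta},\qquad M_t=\frac2u\sqrt{\frac{\beta L}{\nu_t}} .
\end{gather*}
Here $\ell$ is the learning rate, $M_t$ is the clipping scale, and $u$ is the step size of the weights. In round $t$, every thread performs the following steps.

\textbf{Step 1. Server Broadcast}: the server sends $w_{t-1}$ to all clients and receives reports $g_1,\dots,g_m$.

\textbf{Step 2. Model Update}: the server clips the reports smoothly, averages them with the weights $p_{t-1}$, and takes a gradient step.

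\textbf{Step 3. Weight Update}: the server draws a Gaussian direction and shifts a little weight among the clients, according to the projections of their reports on that direction.

After round $T$, the server forms the list by one of two rules.

\textbf{Voting} (strongly convex losses). Initially all threads are unspent. While some final model has more than $n/(q+1)$ final models of unspent threads within distance $2\eps/3$, add it to the list and mark those threads as spent. This adds at most $q$ models.

\textbf{Sampling} (non-convex losses). Take $n=q$. From each thread, independently, output a uniformly random model among $w_0,\dots,w_{T-1}$.

\begin{algorithm}[ht]
\caption{Federated averaging with random weights (one thread)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $p_{0,j}\gets1/m$ for all $j\in[m]$.
\FOR{$t=1,\dots,T$}
\STATE Broadcast $w_{t-1}$ and receive $g_1,\dots,g_m$.
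\STATE $v\gets\sum_{j\in[m]}p_{t-1,j}\,\psi(g_j)$, where $\psi(g)=g\exp\big(-\|g\|^2/(2M_t^2)\big)$.
\STATE $w_t\gets w_{t-1}-\ell v$.
\STATE Draw a fresh $\xi\sim\mathcal N(0,I_d)$ and set $x_j\gets\sin\big(\ip{\xi}{g_j}/M_t\big)$ for all $j\in[m]$.
\STATE $p_{t,j}\gets p_{t-1,j}\,\big(1+u(x_j-\bar x)\big)$ for all $j\in[m]$, where $\bar x=\sum_{i\in[m]}p_{t-1,i}\,x_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The Gaussian vectors of a round are drawn after all reports of that round have arrived. The weights stay positive and sum to one. One round of one thread costs the server $O(md)$ operations.

\paragraph{Remark I. Where the exponent comes from.}
The expected change of each weight is zero, so the server never tries to identify anyone. Suppose informally that the thread has stalled, with $v=0$, and consider the geometric mean of the honest weights. Up to a common factor, its logarithm has drift $-\frac12\avg_j\|g_j\|^2$ and variance $\|\avg_jg_j\|^2$. Its $\kappa$-th power therefore has nonnegative drift exactly when $\avg_j\|g_j\|^2\le\kappa\|\avg_jg_j\|^2$. After normalization, this power starts at $\gamma^\kappa$ and never exceeds one, so it avoids collapse with probability about $\gamma^\kappa$. The analysis includes the loss in the potential, which removes the need to assume $v=0$.

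\section{Analysis}\label{sec:anal}

Assumption~\ref{as:gb} is in force in this section. Since $\Delta$ is only an upper bound, the lower bounds imposed on it below lose no generality. The $O(\cdot)$ notation hides absolute constants.

\begin{theorem}[Strongly convex losses]\label{thm:sc}
Let $f$ be $\alpha$-strongly convex, let $\kappa=1+B^2$, and let $q\ge\lfloor\gamma^{-\kappa}\rfloor$. Put
\[
\theta=1-\frac{\gamma^{-\kappa}}{q+1}\in(0,1),\qquad K=\frac1\theta\ln\frac{10(q+1)}{\theta}.
\]
Let $\delta\in(0,1)$, and let $\eps>0$ satisfy $\eps\ge140KG/\alpha$ and $\Delta\ge\alpha\eps^2$. With suitable $s$ and $\nu_t$, and with
\[
n=\Big\lceil\frac{20(q+1)}{\theta^2}\ln\frac1\delta\Big\rceil,\qquad
T=O\Big(\kappa^3K^6\,\frac\beta\alpha\,\ln\frac{K\Delta}{\alpha\eps^2}\Big),
\]
Algorithm~\ref{alg:main} with voting returns at most $q$ models. With probability at least $1-\delta$, one of them is within distance $\eps$ of $w^*$.
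\end{theorem}

The condition on $q$ says precisely that the Byzantine fraction $1-\gamma$ is below $1-(q+1)^{-1/(1+B^2)}$. For $B=0$ it is the condition $q\ge\lfloor1/\gamma\rfloor$ of \citet{liu24}.

\begin{theorem}[Non-convex losses]\label{thm:nc}
Let $\eps>0$, $\Delta\ge\eps^2/\beta$ and $s\in(0,1/10]$. Put $\kappa=1+B^2+G^2/\eps^2$, $L=\ln(\gamma^{-\kappa}/s)$, and
\[
\pi=\frac{(1-6s)\,\gamma^{\kappa}}{1+10L^2G^2/(s\eps)^2}.
\]
For every $q\ge1$, run Algorithm~\ref{alg:main} with sampling, $\nu_t=s/\Delta$, and a suitable $T=O\big(\kappa^3(L/s)^7\beta\Delta/\eps^2\big)$. With probability at least $1-(1-\pi)^q$, one of the $q$ output models satisfies $\|\nabla f(w)\|\le\eps$.
\end{theorem}

We begin with some notation. Let $\calF_t$ be the history of all threads through round $t$. Let $\E_\xi$ denote expectation over the Gaussian vectors of the current round, with the past and all current reports fixed. For a thread, define
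\[
\Gamma_t=|\calH|\prod_{j\in\calH}p_{t,j}^{\,1/|\calH|}.
\]
Then $\Gamma_0\ge\gamma$, and $\Gamma_t\le\sum_{j\in\calH}p_{t,j}\le1$ by the AM--GM inequality. Since $L\ge2$ and $\eta\le1/100$, the parameters satisfy
\begin{gather}
(1-\eta)r\ge(1+2\eta)\kappa+\eta,\qquad 0<h\le r,\qquad \beta\ell\le2rc\le u/4,\label{eq:par1}\\
\gamma^r\ge e^{-s}\gamma^\kappa,\qquad e^{-L}=s\gamma^\kappa,\qquad 1/(c\eta)=O(\kappa^3L^6/s^5).\label{eq:par2}
\end{gather}

The first lemma is the core of the proof. It says that whatever the adversary gains in the loss, it gives back in the honest weights.

\begin{lemma}\label{lem:drift}
Fix a thread and a round $t$ with $\nu_t(f(w_{t-1})-f^*)\le2L$, and let $\mu=\nabla f(w_{t-1})$. There is a random variable $D_t$, determined by $w_{t-1}$ and the honest reports to this thread in round $t$, such that for all Byzantine reports
\[
\E_\xi\big[\Gamma_t^r\,e^{-\nu_tf(w_t)}\big]\ge\Gamma_{t-1}^r\,e^{-\nu_tf(w_{t-1})}\,e^{D_t},
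\]
and
\begin{equation}\label{eq:drift}
\E[D_t\mid\calF_{t-1}]\ge\frac{c\nu_t}{\beta}\Big(\eta\|\mu\|^2+(1+2\eta)\big((\kappa-1-B^2)\|\mu\|^2-G^2\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\nu=\nu_t$, $M=M_t$, $\tau=u/M$ and $\omega=\beta\ell$. Then $r\tau^2/2=c\nu/\beta$. By \eqref{eq:smooth} and the hypothesis, $\|\mu\|\le uM$. Let
\[
\tilde g=\avg_j\psi(g_j),\qquad V=\avg_j\|g_j-\mu\|^2 .
\]

\textbf{The weights.} Put $z_j=u(x_j-\bar x)$, $Z=\avg_jz_j$ and $Q=\avg_jz_j^2$. Since $|z_j|\le2u\le\eta/2$,
\[
\ln(1+z_j)\ge z_j-\frac{z_j^2}{2(1-|z_j|)}\ge z_j-\frac{1+\eta}{2}z_j^2 .
\]
Hence $(\Gamma_t/\Gamma_{t-1})^r\ge\exp\big(rZ-r(1+\eta)Q/2\big)$. As functions of $\xi$, $Z$ is odd and $Q$ is even. Also $|rZ|\le\eta/2$, so the inequality $\ln\cosh y\ge y^2/2-y^4/12$ gives $\ln\cosh(rZ)\ge(1-\eta)r^2Z^2/2$. By symmetry of $\xi$ and Jensen's inequality,
\begin{align*}
\E_\xi(\Gamma_t/\Gamma_{t-1})^r&\ge\E_\xi\big[\cosh(rZ)\,e^{-r(1+\eta)Q/2}\big]\\
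&\ge\exp\Big(\frac r2\,\E_\xi\big[hZ^2-(1+\eta)(Q-Z^2)\big]\Big).
\end{align*}

The quantity $Q-Z^2$ is $u^2$ times the variance of $x_j$ over $\calH$. Since the sine is $1$-Lipschitz,
\[
\E_\xi[Q-Z^2]\le u^2\,\E_\xi\avg_j\big(x_j-\sin(\ip{\xi}{\mu}/M)\big)^2\le\tau^2V .
\]
Gaussian integration by parts gives $\E_\xi[\xi\sin\ip{\xi}{a}]=a\,e^{-\|a\|^2/2}$ for every $a\in\bbR^d$. Thus $\E_\xi[\xi Z]=\tau(\tilde g-v)$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality yields $\E_\xi Z^2\ge\tau^2\|\tilde g-v\|^2$. Altogether,
\begin{equation}\label{eq:weights}
\ln\E_\xi(\Gamma_t/\Gamma_{t-1})^r\ge\frac{c\nu}{\beta}\Big(h\|\tilde g-v\|^2-(1+\eta)V\Big).
\end{equation}

\textbf{The loss.} The model $w_t$ does not depend on $\xi$. By smoothness and $\ell=2hc/\beta$,
\begin{equation}\label{eq:loss}
\nu\big(f(w_{t-1})-f(w_t)\big)\ge\frac{c\nu}{\beta}\,h\Big(2\ip{\mu}{v}-\omega\|v\|^2\Big).
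\end{equation}

\textbf{Eliminating the adversary.} The Byzantine reports enter the right sides of \eqref{eq:weights} and \eqref{eq:loss} only through $v$. Minimizing over $v$, and using $1/(1-\omega)\le1+2\omega$, we obtain
\begin{align*}
\|\tilde g-v\|^2+2\ip{\mu}{v}-\omega\|v\|^2
&\ge\|\tilde g\|^2-\frac{\|\mu-\tilde g\|^2}{1-\omega}\\
&\ge2\ip{\tilde g}{\mu}-\|\mu\|^2-2\omega\|\mu-\tilde g\|^2 .
\end{align*}
So the first claim holds with
\[
D_t=\frac{c\nu}{\beta}\Big(h\big(2\ip{\tilde g}{\mu}-\|\mu\|^2-2\omega\|\mu-\tilde g\|^2\big)-(1+\eta)V\Big).
\]

\textbf{The expectation.} Condition on $\calF_{t-1}$ and let $S=\E[\avg_j\|g_j\|^2]$. By unbiasedness, $\E V=S-\|\mu\|^2$, and in particular $\|\mu\|^2\le S$. Since $1-e^{-y^2/2}\le y$ for $y\ge0$, we have $\|\psi(g)-g\|\le\|g\|^2/M$. Hence $\|\E\tilde g-\mu\|\le S/M$, and
\[
\E\ip{\tilde g}{\mu}\ge\|\mu\|^2-uS .
\]
Since $\|\psi(g)\|\le\|g\|$, we also have $\E\|\mu-\tilde g\|^2\le2\|\mu\|^2+2S\le4S$. Using $\omega\le u/4$ and $4uh\le\eta$,
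\begin{align*}
\frac{\beta}{c\nu}\E D_t&\ge h\|\mu\|^2-4uhS-(1+\eta)(S-\|\mu\|^2)\\
&\ge(1-\eta)r\|\mu\|^2-(1+2\eta)S .
\end{align*}
Now \eqref{eq:drift} follows from \eqref{eq:par1} and $S\le G^2+(1+B^2)\|\mu\|^2$.
\end{proof}

The adversary can correlate the threads. The next lemma shows that this does not matter, because $D_t$ depends only on honest reports.

\begin{lemma}\label{lem:threads}
Suppose each thread carries an adapted process $X_t\in(0,1]$ that is a function of its own models and weights up to time $t$, with a common deterministic value $X_0$. Suppose that whenever $X_{t-1}>e^{-L}$, there is a random variable $D'_t$, determined by $\calF_{t-1}$ and the honest reports to that thread in round $t$, with
\[
\E_\xi X_t\ge X_{t-1}e^{D'_t},\qquad \E[D'_t\mid\calF_{t-1}]\ge0 .
\]
Let $N$ be the number of threads with $X_T>e^{-L}$. Then for every $z\in[0,1]$,
\[
\E\big[(1-z)^N\big]\le\big(1-z(X_0-e^{-L})\big)^n .
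\]
\end{lemma}

\begin{proof}
For each thread let $Y_t=\max\{X_t-e^{-L},0\}$. Define $W_t=X_{t-1}e^{D'_t}-e^{-L}$ if $Y_{t-1}>0$, and $W_t=0$ otherwise. In both cases $W_t\le\E_\xi Y_t\le1$, and Jensen's inequality gives $\E[W_t\mid\calF_{t-1}]\ge Y_{t-1}$.

The products below range over the threads, and all their factors are nonnegative. The Gaussian vectors of different threads are independent, so
\[
\E_\xi\prod(1-zY_t)=\prod(1-z\E_\xi Y_t)\le\prod(1-zW_t).
\]
Given $\calF_{t-1}$, the variables $W_t$ of different threads are independent by Assumption~\ref{as:gb}. Hence
\[
\E\Big[\prod(1-zY_t)\,\Big|\,\calF_{t-1}\Big]\le\prod(1-zY_{t-1}).
\]
By induction, $\E\prod(1-zY_T)\le(1-zY_0)^n$. Finally, $(1-z)^N\le\prod(1-zY_T)$ and $Y_0\ge X_0-e^{-L}$.
\end{proof}

We now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take $s=\theta/10$. Since $\gamma^{-\kappa}<q+1$, we have $L/s\le10K$. Let
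\[
\lambda=\frac{2c\eta\alpha}{\beta}\le\frac12,\qquad \nu_t=\frac s\Delta\,(1-\lambda)^{-t}\quad(t\ge0).
\]
Let $T$ be the first time at which $\nu_T\ge18L/(\alpha\eps^2)$. Since $\Delta\ge\alpha\eps^2$, we have $T\ge1$, and so $\nu_T\le36L/(\alpha\eps^2)$. The stated bound on $T$ follows from \eqref{eq:par2}. Define
\[
X_t=\Gamma_t^r\exp\Big(-\nu_t\big(f(w_t)-f^*\big)-(\nu_T-\nu_t)\frac{G^2}{\alpha\eta}\Big)\in(0,1].
\]

\textbf{The drift.} If $X_{t-1}>e^{-L}$, then $\nu_{t-1}(f(w_{t-1})-f^*)<L$. As $\nu_t\le2\nu_{t-1}$, Lemma~\ref{lem:drift} applies. Since $\nu_t-\nu_{t-1}=\lambda\nu_t$, it gives $\E_\xi X_t\ge X_{t-1}e^{D'_t}$ with
\[
D'_t=D_t-\lambda\nu_t\Big(f(w_{t-1})-f^*-\frac{G^2}{\alpha\eta}\Big).
\]
By \eqref{eq:drift} with $\kappa=1+B^2$, and by \eqref{eq:sc},
\[
\E[D_t\mid\calF_{t-1}]\ge\frac{c\nu_t}{\beta}\Big(2\alpha\eta\big(f(w_{t-1})-f^*\big)-2G^2\Big)
=\lambda\nu_t\Big(f(w_{t-1})-f^*-\frac{G^2}{\alpha\eta}\Big).
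\]
So the hypothesis of Lemma~\ref{lem:threads} holds.

\textbf{The initial value.} From $\eps\ge14LG/(s\alpha)$ we get
\[
\frac{\nu_TG^2}{\alpha\eta}\le\frac{180L^2G^2}{s\alpha^2\eps^2}\le s .
\]
Thus $X_0\ge\gamma^re^{-2s}\ge e^{-3s}\gamma^\kappa$. By \eqref{eq:par2} and the definition of $\theta$,
\[
X_0-e^{-L}\ge(1-4s)\gamma^\kappa=\frac{1-4s}{(1-10s)(q+1)}\ge\frac{1+6s}{q+1}.
\]

\textbf{The vote.} Apply Lemma~\ref{lem:threads} with $z=s$. By Markov's inequality and $-\ln(1-s)\le s+s^2$,
\[
\Pr\Big\{N\le\frac n{q+1}\Big\}\le\exp\Big(\frac n{q+1}\big(s+s^2-s(1+6s)\big)\Big)=\exp\Big(-\frac{5s^2n}{q+1}\Big)\le\delta .
\]
A thread with $X_T>e^{-L}$ has $f(w_T)-f^*<L/\nu_T\le\alpha\eps^2/18$, and so $\|w_T-w^*\|\le\eps/3$ by \eqref{eq:sc}. Suppose there are more than $n/(q+1)$ such threads. Their final models are within $2\eps/3$ of each other, so the voting rule cannot stop while all of them are unspent. A listed model that spends one of them is within distance $\eps$ of $w^*$.
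\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Let $\nu=s/\Delta$ and
\[
b=\frac{c\eta\nu\eps^2}{\beta},\qquad \chi=\frac{2G^2}{\eta\eps^2}+\frac{s^2}{L},\qquad
T_0=\Big\lceil\frac{s}{b\chi}\Big\rceil,\qquad T=T_0+\Big\lfloor\frac Lb\Big\rfloor .
\]
Since $\eps^2\le\beta\Delta$, we have $b\chi\le cs(2\kappa+1)\le s$ by \eqref{eq:par1}. Hence $s\le b\chi T_0\le2s$. As $\chi\ge s^2/L$, it follows that $T\le3L/(sb)$, which is the stated bound by \eqref{eq:par2}.

Call round $t$ of a thread \emph{good} if $\|\nabla f(w_{t-1})\|\le\eps$, and \emph{bad} otherwise. Here $\kappa-1-B^2=G^2/\eps^2$. So the right side of \eqref{eq:drift} is at least $b$ in a bad round, and at least $-2c\nu G^2/\beta\ge-b\chi$ in a good round.

Let $J_t$ be the number of good rounds among the first $t$. Up to and including the first time at which $J_t=T_0$, define
\[
X_t=\Gamma_t^r\exp\Big(-\nu\big(f(w_t)-f^*\big)-b\,(t-J_t)-b\chi\,(T_0-J_t)\Big)\in(0,1].
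\]
After that time, keep $X_t$ constant. While $J_{t-1}<T_0$, the inequality $X_{t-1}>e^{-L}$ implies the hypothesis of Lemma~\ref{lem:drift}. So Lemma~\ref{lem:threads} applies, with $D'_t=D_t-b$ in bad rounds, $D'_t=D_t+b\chi$ in good rounds, and $D'_t=0$ once the process is constant. Moreover, $X_0\ge\gamma^re^{-3s}\ge e^{-4s}\gamma^\kappa$, so $X_0-e^{-L}\ge(1-5s)\gamma^\kappa$.

A thread with fewer than $T_0$ good rounds has at least $L/b$ bad rounds, and hence $X_T\le e^{-L}$. So each of the $N$ threads with $X_T>e^{-L}$ outputs a model with gradient norm at most $\eps$ with probability at least $z=T_0/T$. These choices are independent given $\calF_T$. Also
\[
\frac1z\le1+\frac{L\chi}{s}=1+s+\frac{10L^2G^2}{s^2\eps^2},
\]
so $z(X_0-e^{-L})\ge\pi$. The failure probability is therefore at most $\E[(1-z)^N]\le(1-\pi)^q$.
\end{proof}

For convex local losses, no dissimilarity assumption is needed, and the exponent is the condition number.

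\begin{corollary}\label{cor:cond}
Suppose that every honest local loss is convex and $\beta$-smooth, that $f$ is $\alpha$-strongly convex, and that honest clients report exact gradients. Let $\sigma_*^2=\avg_j\|\nabla f^{(j)}(w^*)\|^2$. There is a constant $C$, depending only on $\gamma$ and $\beta/\alpha$, with the following property. For every $\delta>0$ and every positive $\eps\ge C\sigma_*/\alpha$, the server can output $\lfloor\gamma^{-\beta/\alpha}\rfloor$ models, one of which is within distance $\eps$ of $w^*$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
We argue as in Proposition~1 of \citet{allouah23b}. Convexity and smoothness of the local losses, followed by \eqref{eq:sc}, give
\[
\avg_j\|\nabla f^{(j)}(w)-\nabla f^{(j)}(w^*)\|^2\le2\beta\,(f(w)-f^*)\le\frac\beta\alpha\|\nabla f(w)\|^2 .
\]
By Young's inequality, Assumption~\ref{as:gb} holds for every $\iota>0$ with $1+B^2=(1+\iota)\beta/\alpha$ and $G^2=(1+1/\iota)\sigma_*^2$. Choose $\iota$ so small that $\lfloor\gamma^{-(1+B^2)}\rfloor=\lfloor\gamma^{-\beta/\alpha}\rfloor$, and apply Theorem~\ref{thm:sc}.
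\end{proof}

\section{Lower Bounds}\label{sec:lb}

Both lower bounds use one population of clients that contains many candidate honest sets $\calH_y$. Every client reports the exact gradient of its own loss, so the server's view does not depend on $y$. We choose $\Delta$ large enough for all $y$. If each model is accurate for at most a fraction $\phi$ of the indices $y$, then a list of size $q$ succeeds with probability at most $q\phi$ for some $y$. This holds for any number of rounds, and even if the server is given all the losses.

For $S\subseteq[d]$, let $P_S$ set the coordinates outside $S$ to zero. If $S$ is a uniformly random $k$-subset and $\rho=k/d$, then
\begin{equation}\label{eq:proj}
\E_S P_Sv=\rho v,\qquad \E_S\|P_Sv\|^2=\rho\|v\|^2 .
\end{equation}

\subsection{The Breakdown Point}

\begin{theorem}\label{thm:lbB}
Let $a\ge2$ and $1\le k\le d$ be integers with $\gamma\le a^{-k}$ and $d/k\le1+B^2$. Let $\alpha,\eps>0$. For every algorithm with list size $q$, there is an instance with $G=0$, least-squares local losses, and $f(w)=\frac\alpha2\|w-w^*\|^2$, on which the list contains a model within distance $\eps$ of $w^*$ with probability at most $q/a^d$.
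\end{theorem}

\begin{proof}
Let $\Sigma=\{3\eps,6\eps,\dots,3a\eps\}$. Create one client for each $k$-subset $S\subseteq[d]$ and each $x\in\Sigma^S$, with loss
\[
f^{(S,x)}(w)=\frac{\alpha}{2\rho}\sum_{i\in S}(w_i-x_i)^2 .
\]
For $y\in\Sigma^d$, let $\calH_y$ consist of the clients $(S,y|_S)$. It contains an $a^{-k}$ fraction of all clients. By \eqref{eq:proj}, its average loss is $f_y(w)=\frac\alpha2\|w-y\|^2$, and its gradients have mean squared norm $\|\nabla f_y(w)\|^2/\rho$. So Assumption~\ref{as:gb} holds with $G=0$. No model is within distance $\eps$ of two points of $\Sigma^d$.
\end{proof}

Since $\|\nabla f(w)\|=\alpha\|w-w^*\|$ here, the theorem applies to the gradient norm as well. It has the following consequences.

\begin{itemize}
\item Suppose $\gamma=a^{-k}$ and $1+B^2=d/k$, as happens with $k=1$ whenever $1/\gamma$ and $B^2$ are integers. Then $a^d=\gamma^{-(1+B^2)}$. A list with one model fewer than Theorem~\ref{thm:sc} requires fails with probability at least $a^{-d}$, however large the allowed error is. So for $q+1=a^d$, the breakdown point is exactly $1-(q+1)^{-1/(1+B^2)}$. The success probability $\gamma^{1+B^2}$ approached in Theorem~\ref{thm:nc} for $G=0$ and $q=1$ is also optimal.
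\item The local losses are $(\alpha d/k)$-smooth and $\sigma_*=0$. So Corollary~\ref{cor:cond} is exactly optimal when $\gamma=a^{-k}$ and $\beta/\alpha=d/k$.
\item For any rational $1+B^2=d/k$, the choice $a=\lfloor\gamma^{-1/k}\rfloor$ gives $a^d=(1-o(1))\gamma^{-(1+B^2)}$ as $\gamma\to0$.
\item For any $B$ and any $\gamma\le1/2$, take $a=2$, $k=\lfloor\log_2(1/\gamma)\rfloor$ and $d=\lfloor(1+B^2)k\rfloor$. This gives $a^d\ge2^{-(2+B^2)}\gamma^{-(1+B^2)}$.
\end{itemize}

\paragraph{Remark II. A counting bound.}
Given any $m$ differentiable losses, consider the sets of at least $\gamma m$ of them whose average is smooth and strongly convex and whose exact gradients are $(0,B)$-dissimilar. These averages have at most $\gamma^{-(1+B^2)}$ distinct minimizers. To see this, let all clients report truthfully, and apply Theorem~\ref{thm:sc} to every such set, with common values of $\alpha,\beta,\Delta$, with $\delta<2^{-m}$, and with $\eps$ less than half the smallest distance between the minimizers. For the clients above that agree with some point of a set $Y\subseteq\Sigma^d$, the bound reads $|Y|\le(\E_S|P_SY|)^{d/k}$. This special case also follows from Shearer's inequality.

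\subsection{The Cost of Accuracy}

\begin{theorem}\label{thm:lbG}
Fix $G,\eps,\beta>0$, $B\ge0$, and $1<\kappa'<1+B^2+G^2/\eps^2$. There is a constant $C$ such that the following holds for every $\gamma\le1/2$. For every algorithm with list size $q$, there is an instance satisfying Assumption~\ref{as:gb}, with convex $\beta$-smooth local losses, on which the list contains a model with $\|\nabla f(w)\|\le\eps$ with probability at most $Cq\gamma^{\kappa'}\big(\log_2(2/\gamma)\big)^C$.
\end{theorem}

Together with Theorems~\ref{thm:nc} and~\ref{thm:lbB}, this shows that the optimal list size for constant success probability is $\gamma^{-(1+B^2+G^2/\eps^2)+o(1)}$. The construction flattens the losses of Theorem~\ref{thm:lbB}, so that the gradient norm stays just above $\eps$ until almost all of $y$ has been found.

\begin{proof}
Let $k=\lfloor\log_2(1/\gamma)\rfloor$, $d=\lfloor\kappa'k\rfloor$ and $\rho=k/d\in[1/\kappa',1]$. Choose $\iota\in(0,1)$ with
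\begin{equation}\label{eq:iota}
(\kappa'-1)(1+\iota)^2\eps^2<G^2+B^2\eps^2 .
\end{equation}
Let $R$ be a large constant, fixed below independently of $\gamma$, and let $A=(1+\iota)\eps/(\sqrt\rho R)$.

\textbf{The instance.} Let $\calK_R=\{v\in\bbR^d:\|v\|\le R,\ \|v\|_\infty\le1\}$, and let $\Pi_R$ be the Euclidean projection onto $\calK_R$. Write $\clip$ for coordinatewise truncation to $[-1,1]$. A Lagrange multiplier for the constraint $\|v\|\le R$ shows that $\Pi_R(v)=\clip(tv)$, where $t$ is the largest number in $(0,1]$ with $\|\clip(tv)\|\le R$. If $t<1$, this norm equals $R$. The function
\[
\varphi(v)=\max_{z\in\calK_R}\Big(\ip{z}{v}-\tfrac12\|z\|^2\Big)
\]
is convex and nonnegative. Its gradient is $\Pi_R$, so it is $1$-smooth.

Create one client for each $k$-subset $S$ and each $x\in\{\pm1\}^S$, padded with zeros. Its loss is $A\varphi(P_Sw-x)$. For $y\in\{\pm1\}^d$, let $\calH_y$ consist of the clients $(S,P_Sy)$, and let $f_y$ be their average loss. The set $\calH_y$ contains a $2^{-k}\ge\gamma$ fraction of the clients.

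\textbf{The honest gradients.} Fix $w$ and $y$, and put $v=w-y$. Client $(S,P_Sy)$ has gradient $Ag_S$, where
\[
g_S=\Pi_R(P_Sv)=P_S\clip(t_Sv)
\]
and $t_S$ is the corresponding value of $t$. We compare it with $P_Sz$, where $z=\Pi_{R/\sqrt\rho}(v)=\clip(t_0v)$. We claim that
\begin{equation}\label{eq:compare}
\|g_S-P_Sz\|^2\le\big|\|g_S\|^2-\|P_Sz\|^2\big|\le\big|\rho\|z\|^2-\|P_Sz\|^2\big| .
\end{equation}
The first inequality holds because the two vectors have the same signs, and one dominates the other in absolute value in every coordinate. The second is trivial if $t_S=t_0$. If $t_S>t_0$, then $t_0<1$, and $\|P_Sz\|^2\le\|g_S\|^2\le R^2=\rho\|z\|^2$. If $t_S<t_0$, then $t_S<1$, and $\|P_Sz\|^2\ge\|g_S\|^2=R^2\ge\rho\|z\|^2$. This proves \eqref{eq:compare}.

The events $i\in S$ have nonpositive pairwise covariances. So $\|P_Sz\|^2$ has variance at most $\rho\sum_iz_i^4\le\rho\|z\|^2\le R^2$. By \eqref{eq:proj} and \eqref{eq:compare}, $\E_S\|g_S-P_Sz\|^2\le R$. Put
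\[
\tau=A\rho\|z\|\in[0,(1+\iota)\eps],\qquad \zeta=A\sqrt R\le2\eps\sqrt{\kappa'/R}.
\]
By \eqref{eq:proj}, the random vector $AP_Sz$ has a mean of norm $\tau$ and variance $(1/\rho-1)\tau^2\le(\kappa'-1)\tau^2$. It is within $L^2$ distance $\zeta$ of $Ag_S$. Therefore
\begin{equation}\label{eq:moments}
\|\nabla f_y(w)\|\ge\tau-\zeta,\qquad \E_S\|Ag_S-\nabla f_y(w)\|^2\le\big(\sqrt{\kappa'-1}\,\tau+\zeta\big)^2 .
\end{equation}

\textbf{Dissimilarity.} The strict inequality $(\kappa'-1)\tau^2<G^2+B^2\tau^2$ holds at $\tau=0$ because $G>0$, and at $\tau=(1+\iota)\eps$ by \eqref{eq:iota}. It is linear in $\tau^2$, so it holds on the whole interval. By compactness we can fix $R$, depending only on $G,B,\eps,\kappa'$, so that $\zeta<\iota\eps$ and
\[
\big(\sqrt{\kappa'-1}\,\tau+\zeta\big)^2\le G^2+B^2\max\{\tau-\zeta,0\}^2\quad\text{for all }\tau\in[0,(1+\iota)\eps].
\]
By \eqref{eq:moments}, every $\calH_y$ satisfies Assumption~\ref{as:gb}.

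\textbf{Counting.} Suppose that $w_iy_i\le0$ for at least $\kappa'R^2$ indices $i$. Then $\|\clip(v)\|^2\ge R^2/\rho$, so $\|z\|=R/\sqrt\rho$ and $\tau=(1+\iota)\eps$. By \eqref{eq:moments}, $\|\nabla f_y(w)\|>\eps$. Hence a given $w$ is accurate for at most $(d+1)^{\kappa'R^2}$ of the $2^d$ vectors $y$. Since $2^{-d}\le2^{\kappa'+1}\gamma^{\kappa'}$ and $d\le\kappa'\log_2(1/\gamma)$, the stated bound follows.

The losses are $A$-smooth. Replacing each loss $F(w)$ by $(A/\beta)F(\beta w/A)$ makes them $\beta$-smooth. This only rescales the points at which the gradients are taken, so the argument is unaffected.
\end{proof}

\paragraph{Remark III. Optimization needs longer lists than estimation.}
Let $B=0$ and $\eps>G$. To estimate one gradient to accuracy $\eps$, the server can copy the report of a random client. By Markov's inequality this succeeds with probability at least $\gamma(1-G^2/\eps^2)$, so $O(1/\gamma)$ candidates suffice for fixed $\eps/G$. By Theorem~\ref{thm:lbG}, finding a model with gradient norm at most $\eps$ takes $\gamma^{-1-G^2/\eps^2+o(1)}$ candidates, even for convex losses.

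\section{Conclusion}\label{sec:con}

Under $(G,B)$-dissimilarity, the list size of Byzantine federated learning has exponent $1+B^2+G^2/\eps^2$. For strongly convex losses, a list of $q$ models tolerates every Byzantine fraction below $1-(q+1)^{-1/(1+B^2)}$, and this threshold is exact for infinitely many pairs $(q,B)$.

Several questions remain. We have not determined the exact threshold for every pair. For $q=1$, for instance, ours lies between $\ln 2$ times the known limit $1/(2+B^2)$ and that limit. For non-convex losses, our list grows by a factor $\ln(1/\delta)$ with the confidence, and we do not know whether $\lfloor\gamma^{-(1+B^2)}\rfloor$ models suffice for every $\delta$ when $G=0$. Finally, the polynomial factors in our round bounds are large, and we have not tested the algorithm empirically.

\begin{thebibliography}{99}

\bibitem[Allouah et~al.(2023a)]{allouah23a}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
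Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In \emph{AISTATS}, 2023.

\bibitem[Allouah et~al.(2023b)]{allouah23b}
Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk.
Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. In \emph{NeurIPS}, 2023.

\bibitem[Balcan et~al.(2008)]{balcan08}
M.-F. Balcan, A.~Blum, and S.~Vempala.
A discriminative framework for clustering via similarity functions. In \emph{STOC}, 2008.

\bibitem[Cao et~al.(2021)]{cao21}
X.~Cao, M.~Fang, J.~Liu, and N.~Z. Gong.
FLTrust: Byzantine-robust federated learning via trust bootstrapping. In \emph{NDSS}, 2021.

\bibitem[Charikar et~al.(2017)]{charikar17}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem[Chen and Eldan(2022)]{chen22}
Y.~Chen and R.~Eldan.
Localization schemes: A framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

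\bibitem[Chen et~al.(2025)]{chen25}
Z.~Chen, S.~Compton, D.~Kane, and J.~Li.
High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

\bibitem[Chung et~al.(1986)]{chung86}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43, 1986.

\bibitem[Das et~al.(2023)]{das23}
A.~Das, A.~Jain, W.~Kong, and R.~Sen.
Efficient list-decodable regression using batches. In \emph{ICML}, 2023.

\bibitem[Diakonikolas et~al.(2021)]{diakonikolas21}
I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian.
List-decodable mean estimation in nearly-PCA time. In \emph{NeurIPS}, 2021.

\bibitem[Diakonikolas et~al.(2023)]{diakonikolas23}
I.~Diakonikolas, S.~Karmalkar, J.~Park, and C.~Tzamos.
First order stochastic optimization with oblivious noise. In \emph{NeurIPS}, 2023. arXiv:2408.02090.

\bibitem[Eldan(2013)]{eldan13}
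R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

\bibitem[Gaucher et~al.(2026)]{gaucher26}
R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx.
From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

\bibitem[Karimireddy et~al.(2020)]{karimireddy20}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem[Karimireddy et~al.(2022)]{karimireddy22}
S.~P. Karimireddy, L.~He, and M.~Jaggi.
Byzantine-robust learning on heterogeneous datasets via bucketing. In \emph{ICLR}, 2022.

\bibitem[Lehec(2013)]{lehec13}
J.~Lehec.
Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 2013.

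\bibitem[H.~Liu et~al.(2024)]{liu24}
H.~Liu, L.~Shan, H.~Bao, R.~You, Y.~Yi, and J.~Lv.
LiD-FL: Towards list-decodable federated learning. arXiv:2408.04963, 2024.

\bibitem[W.~Liu et~al.(2023)]{liu23}
W.~Liu, T.~Huang, P.~Zhang, Z.~Ke, M.~Min, and P.~Zhao.
High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352, 2023.

\bibitem[Loomis and Whitney(1949)]{loomis49}
L.~H. Loomis and H.~Whitney.
An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.}, 55, 1949.

\bibitem[Ruan et~al.(2026)]{ruan26}
B.~Ruan, X.~Wang, and Y.-F. Liu.
Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

\bibitem[Vaswani et~al.(2019)]{vaswani19}
S.~Vaswani, F.~Bach, and M.~Schmidt.
Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In \emph{AISTATS}, 2019.

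\end{thebibliography}

\end{document}
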